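# Dissecting Shifts in Categorical Mechanisms: A Sharp Threshold for Argmax Models with Generic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal mechanism can shift because its function changes or because its noise changes. Residual-based methods separate the two by inverting the mechanism, which is impossible for a categorical variable. We study a node that takes the best of $K$ categories. Each category has an unknown smooth score, depending on continuous parents, plus noise that is independent of the parents and has an unknown joint law. Suppose the node is observed in $E$ environments and the Jacobian of the scores has rank at least $m$. We prove that if

$$E(m-1)\ge K,$$

then, for any scores and generic smooth noise laws, a convex feasibility problem decides whether the function has changed, even when every noise law changes as well. If only the noise changes, the scores are identified up to location and scale. If the scores also have full range, the noise laws and the counterfactuals of the node are identified. At full rank this takes two environments for $K\ge4$ and three for $K=3$. The threshold is sharp. With $m$ parents and $E(m-1)<K$, generic analytic models are locally unidentified, and small function shifts pass locally as noise shifts. All results concern population distributions.

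## 1. Introduction

When the conditional distribution of a variable given its parents differs between environments, one wants to know why. Seo et al. (2026) call this task *dissection*. Their framework, FANS, inverts the base mechanism on new data and tests whether the recovered noise is independent of the parents. They list discrete mechanisms as an open direction.

Consider households that choose one of several electricity tariffs according to their income and consumption. The choice probabilities differ between regions. The effect of income and consumption on the value of each tariff may have changed, which is a function shift. Alternatively, unobserved tastes may have become more dispersed, more skewed or differently correlated, which is a noise shift. Only in the second case can valuations learned in one region be used in another.

Two obstacles arise. A category does not reveal the noise that produced it, so there is no residual to test. Moreover, in a single environment every noise law with positive density fits the data once the scores are adjusted (Hotz & Miller, 1993; Norets & Takahashi, 2013). Each further environment brings another unknown law, so it is not clear that more environments help.

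We determine when they do, for the argmax model with smooth scores, continuous parents and no confounding. We make three contributions.

First, we give a dissection criterion that needs no residual. When $E(m-1)\ge K$ and the noise is generic, it detects every function shift, including those that coincide with a noise shift.

Second, under the same conditions, pure noise shifts identify the scores up to location and scale. No parametric family, price variable or exclusion restriction is needed. For scores with full range, they also identify counterfactuals.

Third, we show that the threshold cannot be lowered. Below it, detection and identification both fail locally in generic analytic models.

### 1.1. Related Work

**Dissecting Invertible Mechanisms.** FANS requires the map from noise to outcome to be a diffeomorphism. Results that use noise shifts for causal discovery also assume invertibility (Montagna & Locatello, 2026). Jalaldoust et al. (2025) allow discrete variables when the outcome is a bijective function of the noise. Within the logit family, Swait & Louviere (1993) test a change of coefficients against a change of scale. We leave both the scores and the noise laws nonparametric.

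**Identifying Categorical Mechanisms.** Categorical counterfactuals are often computed by postulating a mechanism, such as Gumbel-max (Oberst & Sontag, 2019). Nonparametric identification in discrete choice restricts how covariates enter the scores (Matzkin, 1993). The closest work is that of Allen & Rehbeck (2019), who combine Jacobian symmetry with covariates specific to each alternative. We use the same symmetry, but every parent may affect every score. Berry & Haile (2024) identify a score index from a continuum of markets that translate the argument of a common choice map. We use finitely many environments, each with its own unknown choice map.

**Related Techniques.** At full rank, our equations are those for a convex entropy of a system of conservation laws (Godunov, 1961; Friedrichs & Lax, 1971; Jenssen & Kogan, 2012). One step of our proof adapts Connelly's (2005) principle that, at a generic point, competing solutions share their first-order constraints. The count of Taylor coefficients is in the spirit of Gromov (1986, §2.3.8).

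## 2. Preliminaries

We consider one node $Y\in\{0,\dots,n\}$, where $n=K-1$. Its parents are known and take values in a connected open set $\Omega\subset\mathbb R^d$.

**Definition 2.1** (Categorical Mechanism). A mechanism consists of a score function $h:\Omega\to\mathbb R^n$ and an absolutely continuous law $\mu$ on $\mathbb R^n$. It generates

$$Y:=\arg\max_{0\le k\le n}\,[h(\mathrm{PA})+\varepsilon]_k,\qquad \varepsilon\sim\mu,\quad \varepsilon\perp\mathrm{PA},\tag{1}$$

where coordinate $0$ is set to zero. The coordinates of $\varepsilon$ may be dependent.

This covers logit, nested logit and probit models. Some restriction like (1) is needed. With an arbitrary structural equation the noise could contain the environment label, and every shift would be a noise shift.

The *choice map* $P_\mu(v)\in\mathbb R^n$ lists the probabilities of categories $1,\dots,n$ at score $v$. It is the gradient of the convex $C^1$ function

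$$W_\mu(v)=\mathbb E\Big[\max_{0\le k\le n}[v+\varepsilon]_k-\max_{0\le k\le n}[\varepsilon]_k\Big]\tag{2}$$

(McFadden, 1981). Environment $e\in\{1,\dots,E\}$ has a mechanism $(h_e,\mu_e)$. We write $W_e=W_{\mu_e}$ and observe the conditional probabilities

$$p_e=P_{\mu_e}\circ h_e\quad\text{on all of }\Omega .$$

**Assumption 2.2** (Regular Noise). Each $\mu_e$ has a smooth positive density and a smooth choice map. Throughout, smooth means $C^\infty$.

**Assumption 2.3** (Rank). Each $h_e$ is smooth, and its Jacobian has rank at least $m$ everywhere.

Thus $m\le\min(d,K-1)$. The number $m$ counts directions in which the parents can move the scores.

**Definition 2.4** (Shift Types). Write $h'\sim h$ if $h'=ah+b$ for constants $a>0$ and $b\in\mathbb R^n$. The environments differ by a *pure noise shift* if $h_1\sim\dots\sim h_E$. Otherwise there is a *function shift*, whatever happens to the noise.

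Replacing $h$ by $ah+b$ has the same effect as replacing $\varepsilon$ by $(\varepsilon+b)/a$. Like Seo et al. (2026), we assign such changes to the noise.

**Definition 2.5** (Noise-Only Explanation). A noise-only explanation consists of one smooth $g:\Omega\to\mathbb R^n$ and absolutely continuous laws $\mu'_e$ such that $p_e=P_{\mu'_e}\circ g$ for all $e$.

Since any regular law can fit any environment, noise laws tuned to the scores can hide a function shift. We exclude such coincidences as follows.

**Definition 2.6** (Generic Noise). Fix points $v_1,\dots,v_E\in\mathbb R^n$. A *jet condition* requires that a given nonzero polynomial in finitely many derivatives $\partial^\alpha W_e(v_e)$, $|\alpha|\ge2$, does not vanish. A statement holds for *generic noise* if it follows from countably many jet conditions. The points and polynomials may depend on the scores.

An arbitrarily small random perturbation makes any regular noise generic.

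**Proposition 2.7.** *Let $\mu_1^0,\dots,\mu_E^0$ be regular, let $0<\eta<1$, and draw $\vartheta_{e,i}$ independently and uniformly from $(0,1)^n$. The laws*

$$\mu_e=(1-\eta)\mu_e^0+\eta\sum_{i\ge1}2^{-i}\,\mathcal N(\vartheta_{e,i},I)$$

*are regular, and they satisfy any given countable family of jet conditions with probability one.*

## 3. Method

Assumptions 2.2 and 2.3 are in force. Section 3.1 derives a condition that every pure noise shift satisfies. Section 3.2 shows that it is generically sufficient above the threshold, and Section 3.3 treats counterfactuals. Section 3.4 gives the lower bound. The longer proofs are in Appendix B.

### 3.1. Symmetry under Noise Shifts

**Lemma 3.1.** *If $g$ belongs to a noise-only explanation, then*

$$(Dp_e)^\top Dg\ \text{ is symmetric and positive semidefinite on }\Omega,\qquad e=1,\dots,E.\tag{3}$$

*Proof.* The smooth one-form $p_e\cdot dg$ equals $d(W_{\mu'_e}\circ g)$. It is therefore closed, which is the stated symmetry. Convexity of $W_{\mu'_e}$ gives $(p_e(x')-p_e(x))\cdot(g(x')-g(x))\ge0$. Letting $x'\to x$ gives semidefiniteness. $\square$

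The noise laws do not appear in (3), and the maps $g$ satisfying it form a convex cone.

### 3.2. Dissection of Shift

Locally, the symmetry says that $p_e\cdot dg=dw_e$ for some functions $w_e$. These are $Em$ equations in $n+E$ unknown functions when $d=m$. The equations outnumber the unknowns exactly when $E(m-1)\ge K$. Our main theorem shows that a surplus of one is enough.

**Theorem 3.2** (Symmetry Criterion). *Let $E(m-1)\ge K$, and let $h_1,\dots,h_E$ be any scores satisfying Assumption 2.3. For generic regular noise, the following are equivalent:*

*(a) the environments differ by a pure noise shift;*

*(b) the data have a noise-only explanation;*

*(c) some nonconstant smooth $g$ satisfies (3).*

*Moreover, every $g$ in (b) or (c) satisfies $g\sim h_e$ for all $e$.*

Only the true noise has to be generic. The scores, the function shift and the competing explanation do not.

*Proof sketch.* At generic noise, a truncated version of the symmetry equations has maximal rank. Any solution must then survive, to first order, every perturbation of the noise. There are too many such perturbations for a change of $g$ to absorb, unless $Dg$ is proportional to $Dh_e$ on a certain subspace. If the proportionality did not extend to all directions, Frobenius' theorem would produce another solution. Generic third derivatives of the $W_e$ rule that solution out.

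**Algorithm 1** Population-level dissection of a categorical node

1. **Input:** $p_1,\dots,p_E$ and a point $x_0\in\Omega$.
2. Seek a smooth $g$ satisfying (3) and $\operatorname{tr}[(Dp_1)^\top Dg](x_0)=1$.
3. If none exists, return **Function Shift**.
4. Otherwise return **Pure Noise Shift** and the scores $g$.

Step 2 is a convex feasibility problem. The algorithm is correct under the hypotheses of Theorem 3.2.

### 3.3. Identification of Noise and Counterfactuals

Let $Y_x$ be the outcome of (1) when the parents are set to $x$ and the noise is held fixed.

**Corollary 3.3.** *Let $h_1=\dots=h_E=h$, let $E(m-1)\ge K$, and let the noise be generic. Suppose that $h(\Omega)=\mathbb R^n$. Then, after normalizing location and scale, every noise-only explanation equals $(h,\mu_1,\dots,\mu_E)$. In particular, it gives the true joint law of $(Y_{x_1},\dots,Y_{x_s})$ in each environment, for all $x_1,\dots,x_s\in\Omega$.*

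*Proof.* Theorem 3.2 gives $g=ah+b$ with $a>0$. Absorb $a$ and $b$ into the competing noise. This changes no $Y_x$, so we may assume $g=h$. The probability of category $0$ at $x$ is the joint distribution function of the noise at $-h(x)$. Since $h$ is onto, $\mu'_e=\mu_e$. $\square$

### 3.4. Non-Identifiability below the Threshold

**Theorem 3.4** (Sharpness). *Let $d=m\le K-1$ and $E(m-1)<K$. Let $h$ be real analytic with $Dh(x_0)$ of rank $m$. For generic regular noise with real analytic choice maps, the following hold.*

*(i) For any real analytic maps $k_1,\dots,k_E$ into $\mathbb R^n$, there are a neighborhood $U$ of $x_0$ and $\tau_0>0$ such that, for $|\tau|<\tau_0$, the data generated by $h_e=h+\tau k_e$ have a noise-only explanation on $U$.*

*(ii) On some neighborhood of $x_0$, the data generated by $h_e=h$ have a noise-only explanation with $g\not\sim h$.*

*In both cases the explaining laws are regular.*

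Consequently, for $E\ge2$ below the threshold, no choice of jet conditions makes Theorem 3.2 true. To see this, draw the noise as in Proposition 2.7 from Gaussian base laws, so that the choice maps are analytic. Take $k_1=0$ and $k_2$ not of the form $ah+b$. By (i) and countable additivity, there are a fixed small ball and a fixed $\tau\ne0$ for which this function shift has a noise-only explanation with positive probability. Any countable family of jet conditions holds with probability one.

## 4. Examples

### 4.1. The number of environments

For $m\ge2$ the threshold is $\lceil K/(m-1)\rceil$ environments.

| | $m=1$ | $m=2$ | $m=3$ | $m=K-1$ |
|---|---|---|---|---|
| $K=2$ | never | – | – | never |
| $K=3$ | never | 3 | – | 3 |
| $K=4$ | never | 4 | 2 | 2 |
| $K=10$ | never | 10 | 5 | 2 |

Two environments, as in FANS, suffice exactly when $m\ge K/2+1$.

### 4.2. Logit at three temperatures

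A specific parametric family need not be generic, but it can sometimes be checked directly. Let $K=3$ and $d=m=2$. Let $p_e$ be the softmax of $\beta_eh$, for three distinct $\beta_e>0$. Write $\mathbf e_1,\mathbf e_2$ for the standard basis and $\mathbf e_0=0$. Then $D^2W_e(v)$ is a positive multiple of

$$\sum_{j=0}^2 e^{-\beta_ev_j}(\mathbf e_k-\mathbf e_l)(\mathbf e_k-\mathbf e_l)^\top,\qquad\{j,k,l\}=\{0,1,2\},\quad v_0=0 .$$

The generalized Vandermonde matrix $(e^{-\beta_ev_j})$ is invertible when the $v_j$ are distinct. At such points the three Hessians span the symmetric $2\times2$ matrices.

Put $J=Dg\,(Dh)^{-1}$. By (3) and continuity, $HJ$ is symmetric for every symmetric $H$, so $J=\lambda I$. Applying $d$ to $dg=\lambda\,dh$ shows that $\lambda$ is constant. The scores are therefore identified without assuming that the noise is Gumbel.

### 4.3. Dequantization

Seo et al. (2026) suggest dequantization for discrete nodes. Its simplest form fails. Let $Y$ be binary, add independent uniform noise on $(0,1)$, and apply the conditional distribution function of environment 1 to data from environment 2. Wherever $p_1(x)\ne p_2(x)$, the resulting residual has a density with a jump at $1-p_1(x)$. This location moves with $x$. The independence test therefore reports a function shift even when only the noise has changed.

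## 5. Conclusion

For smooth argmax mechanisms with generic noise, function shifts can be separated from noise shifts without recovering the noise, provided that $E(m-1)\ge K$. The same condition lets pure noise shifts identify the scores, and it cannot be weakened.

**Limitations and future work.** We assume the link (1), known continuous parents on a common domain, and no confounding. The proof uses derivatives of the $W_e$ up to order $(K-1)m+2$ and gives no sampling rates. A given parametric noise family needs its own check. The lower bound is local and concerns analytic models. Finite-sample versions of Algorithm 1 remain open.

## References

- Allen, R. and Rehbeck, J. Identification with additively separable heterogeneity. *Econometrica*, 2019.
- Berry, S. and Haile, P. Nonparametric identification of differentiated products demand using micro data. *Econometrica*, 2024.
- Connelly, R. Generic global rigidity. *Discrete & Computational Geometry*, 2005.
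- Friedrichs, K. O. and Lax, P. D. Systems of conservation equations with a convex extension. *PNAS*, 1971.
- Godunov, S. K. An interesting class of quasilinear systems. *Doklady Akademii Nauk SSSR*, 1961.
- Gromov, M. *Partial Differential Relations*. Springer, 1986.
- Hotz, V. J. and Miller, R. Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*, 1993.
- Jalaldoust, K., Salehkaleybar, S., and Kiyavash, N. Multi-domain causal discovery in bijective causal models. *CLeaR*, 2025.
- Jenssen, H. K. and Kogan, I. Extensions for systems of conservation laws. *Communications in Partial Differential Equations*, 2012.
- Matzkin, R. Nonparametric identification and estimation of polychotomous choice models. *Journal of Econometrics*, 1993.
- McFadden, D. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press, 1981.
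- Montagna, F. and Locatello, F. Causal learning with the invariance principle. arXiv:2605.13589, 2026.
- Norets, A. and Takahashi, S. On the surjectivity of the mapping between utilities and choice probabilities. *Quantitative Economics*, 2013.
- Oberst, M. and Sontag, D. Counterfactual off-policy evaluation with Gumbel-max structural causal models. *ICML*, 2019.
- Seo, G., Shim, J., Kim, M., Byun, H., Jung, Y., and Song, K. Dissecting causal mechanism shifts via FANS: Function and noise separation. *ICML*, 2026.
- Swait, J. and Louviere, J. The role of the scale parameter in the estimation and comparison of multinomial logit models. *Journal of Marketing Research*, 1993.

## A. Notation and Preliminaries

### A.1. Notation

The indices $e$ and $f$ denote environments.

| Symbol | Meaning |
|---|---|
| $B_e$, $G$ | the Jacobians $Dh_e$ and $Dg$ |
| $H_e$ | the Hessian $D^2W_e$ at $h_e(x)$ |
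| $A_e=H_eB_e$ | the Jacobian $Dp_e$ |
| $S_e=B_e^\top A_e$ | a symmetric matrix |
| $dp\wedge dg$ | $\sum_k d[p]_k\wedge d[g]_k$ |
| $\mathcal Q$ | $(-1)^{n+1}\partial_1\cdots\partial_n(\partial_1+\dots+\partial_n)$ |

A *solution* is a smooth map $g$ on an open set with $dp_e\wedge dg=0$ for all $e$. Equivalently, every $A_e^\top G$ is symmetric.

### A.2. Preliminaries

**Positivity.** Let $\mu$ be regular. Raising score $l$ by a small $\delta$ takes probability of order at least $\delta$ from every other category, including category $0$, because the density is locally bounded below. So $D^2W_\mu$ has negative off-diagonal entries and positive column sums. It is therefore positive definite.

**Dimension counts.** A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial. This applies to the union of a semialgebraic family of affine subspaces of codimension at least $c$, indexed by a set of dimension less than $c$.

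**The density.** If $\mu$ is regular with density $q$, then $1-\sum_k\partial_kW_\mu(v)=\mu(\varepsilon\le-v)$. Hence $\mathcal QW_\mu(v)=q(-v)$.

**Lemma A.1.** *Let $\mu$ be regular with density $q$, and let $\phi$ be smooth with compact support. If $q'(\varepsilon)=q(\varepsilon)+(\mathcal Q\phi)(-\varepsilon)$ is positive, then it is the density of a regular law with choice map $P_\mu+\nabla\phi$.*

*Proof.* Put $\nu=q'-q$. Integration gives $\int\nu=0$ and $\int_{\varepsilon\le-v}\nu=-\sum_k\partial_k\phi(v)$. Let

$$w(v)=\int\max_{0\le k\le n}[v+\varepsilon]_k\,\nu(\varepsilon)\,d\varepsilon .$$

The choice map changes by $\nabla w$, and the two integrals above give $\sum_k\partial_kw=\sum_k\partial_k\phi$. So $w-\phi$ is constant on every line parallel to $(1,\dots,1)$. Both functions vanish far along the negative direction of such a line. Hence $w=\phi$. $\square$

## B. Proofs

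### B.1. Proof of Proposition 2.7

The added term is a Gaussian convolution, so regularity is preserved. It suffices to treat one jet condition. Let $W$ be the function (2) for the standard Gaussian law. Let $j_e(\vartheta)\in\mathbb R^s$ list the derivatives of $W$ at $v_e+\vartheta$, from order two up to the highest order in the condition.

The vectors $\partial_1j_e(\vartheta)$, $\vartheta\in(0,1)^n$, span $\mathbb R^s$. Otherwise a nonzero constant-coefficient differential operator annihilates $W$ on an open set, and hence everywhere by analyticity. Applying $\mathcal Q$ shows that it annihilates the Gaussian density. The Fourier transform rules this out.

So the analytic map $(\vartheta_1,\dots,\vartheta_s)\mapsto\sum_{i\le s}2^{-i}j_e(\vartheta_i)$ is a submersion somewhere, and its image has interior. Condition on all $\vartheta_{e,i}$ with $i>s$. The polynomial in the jet condition is then a nonzero analytic function of the remaining variables. It is almost surely nonzero. $\square$

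### B.2. Proof of Theorem 3.2

The hypothesis reads $E(m-1)\ge n+1$. Since $m\le n$, it forces $m\ge2$ and $E\ge2$. Until Section B.2.3 we assume $d=m$. Then each $B_e$ is injective and each $S_e$ is positive definite.

#### B.2.1. Analysis at One Point

Fix a point, taken to be $0$, and evaluate all matrices there. In this subsection "generically" refers to finitely many jet conditions at the points $h_e(0)$. Put $A=[A_1\cdots A_E]$ and define

$$R=\Big\{t\in(\mathbb R^m)^E:\sum_fA_ft_f=0\Big\},\qquad T_e=\{t_e:t\in R\},\qquad V_e=\bigcap_{f\ne e}\ker A_f^\top .$$

For $\xi\in\mathbb C^m$ and $v\in\mathbb C^n$, let $\sigma(\xi)v=(A_f^\top v\wedge\xi)_{f=1}^E$.

**Lemma B.1.** *Generically, $\sigma(\xi)$ is injective outside an algebraic cone of codimension at least two in $\mathbb C^m$. Consequently $A$ has rank $n$, $\dim T_e\ge2$ and $\dim V_e\le m-2$.*

*Proof.* Fix nonzero $v$ and $\xi$. As $H$ ranges over complex symmetric matrices, $Hv$ ranges over $\mathbb C^n$. So $B_f^\top H_fv\in\mathbb C\xi$ imposes $m-1$ independent linear conditions on $H_f$.

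Let $s$ be the dimension of the space of tuples $(H_f)$. The variety of triples $((H_f),[v],[\xi])$ with $\sigma(\xi)v=0$ has dimension

$$s+(n-1)+(m-1)-E(m-1)\le s+m-3 .$$

For $(H_f)$ outside a proper algebraic set, the fiber has dimension at most $m-3$, and it is empty if $m=2$. Real tuples are Zariski dense, so this follows from a jet condition. The first claim is proved.

Injectivity of some $\sigma(\xi)$ makes $A^\top$ injective. If $\xi\ne0$ annihilates $T_e$, then $(\delta_{ef}\xi)_f$ annihilates $R=\ker A$. It therefore equals $A^\top v$ for some $v\ne0$, and $\sigma(\xi)v=0$. Hence $\dim T_e^\perp\le m-2$. Finally, $A_e^\top$ maps $V_e$ injectively into $T_e^\perp$. $\square$

**Lemma B.2.** *Generically, for every solution $g$ near $0$ there is a real $E\times E$ matrix $C$ such that*

$$Gt_e=B_e\sum_fC_{ef}\,t_f\qquad\text{for all }t\in R\text{ and all }e.\tag{4}$$

*Proof.* Put $r=nm+1$. Let $\theta$ list the derivatives of orders $2,\dots,r+1$ of each $W_e$ at $h_e(0)$. For a polynomial map $\gamma:\mathbb R^m\to\mathbb R^n$ of degree at most $r$, let $L(\theta)\gamma$ be the Taylor polynomial of degree $r-1$ of $(dp_f\wedge d\gamma)_f$.

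This expression is bilinear in $(\theta,\gamma)$. It is defined for every vector $\theta$, by taking polynomials in place of the $W_e$. We impose Lemma B.1 and the jet condition that $L(\theta)$ has the largest rank attained by any such vector. Write $\mathcal I$ for its image.

*Step 1: perturbing the noise.* Let $g_r$ be the Taylor polynomial of $g$ of degree $r$, so that $L(\theta)g_r=0$. We claim that

$$L(\dot\theta)g_r\in\mathcal I\qquad\text{for every }\dot\theta.\tag{5}$$

Choose $\gamma_i$ such that the $L(\theta)\gamma_i$ form a basis of $\mathcal I$. If (5) fails, then for small $\tau\ne0$ the vectors $L(\theta+\tau\dot\theta)\gamma_i$ and $\tau^{-1}L(\theta+\tau\dot\theta)g_r=L(\dot\theta)g_r$ are independent. This contradicts maximality of the rank.

*Step 2: counting Taylor coefficients.* Fix $e$ and a left inverse $B^+$ of $B_e$. Center the score coordinates at $h_e(0)$. For $0\le j\le r-1$ we perturb $W_e$ by a polynomial $\phi$ of one of two types, with $\psi$ homogeneous:

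- (N) $\phi(v)=(\nu\cdot v)\,\psi(B^+v)$, where $B_e^\top\nu=0$ and $\deg\psi=j+1$. Put $a(\xi)=\nu$.
- (T) $\phi(v)=\psi(B^+v)$, where $\deg\psi=j+2$. Put $a(\xi)=(B^+)^\top\xi$.

Fix the type, and fix $\nu$ in case (N). In both cases $\nabla\phi\circ h_e=a(\partial)\psi+O(|x|^{j+2})$. Let $\dot\theta$ consist of the derivatives of $\phi$ in slot $e$ and zero elsewhere. Let $\kappa(\xi)$ equal $G^\top a(\xi)\wedge\xi$ in slot $e$ and zero elsewhere.

Take $\gamma$ homogeneous of degree $j+1$. By (5), $L(\theta)\gamma+L(\dot\theta)g_r$ lies in $\mathcal I$. It has no terms of degree below $j$, and its part of degree $j$ is

$$\sigma(\partial)\gamma-\kappa(\partial)\psi.\tag{6}$$

Suppose that $[\sigma(\xi)\mid-\kappa(\xi)]$ has rank $n+1$ for some $\xi$. Select $n+1$ rows forming a square matrix $Q(\xi)$ whose determinant $\Delta$ is not identically zero. Each column is homogeneous, so $\Delta$ is homogeneous.

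The operator $\Delta(\partial)$ maps homogeneous polynomials of degree $j+\deg\Delta$ onto those of degree $j$. Indeed, its adjoint for the inner product $\langle u,w\rangle=(u(\partial)w)(0)$ is multiplication by $\Delta$, which is injective. Since $Q\operatorname{adj}Q=\Delta I$, the selected rows of (6) can be made equal to any $n+1$ homogeneous polynomials of degree $j$.

Elements with independent leading terms are independent. Summing over $j$ gives

$$(n+1)\binom{r-1+m}{m}\le\dim\mathcal I\le n\binom{r+m}{m}.$$

This says that $r\le nm$, a contradiction. So $\kappa(\xi)\in\operatorname{im}\sigma(\xi)$ whenever $\sigma(\xi)$ is injective.

*Step 3: removing singularities.* Outside the cone of Lemma B.1 there is a unique $v(\xi)$ with $\sigma(\xi)v(\xi)=\kappa(\xi)$, that is,

$$\big(A_f^\top v(\xi)-\delta_{ef}G^\top a(\xi)\big)\wedge\xi=0\qquad\text{for all }f.\tag{7}$$

By Cramer's rule, $v$ is holomorphic there and real for real $\xi$. A holomorphic function extends across an analytic set of codimension at least two, so $v$ is entire. By homogeneity, $v$ is constant in case (N) and linear in case (T).

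In case (N), (7) gives $A_f^\top v=\delta_{ef}G^\top\nu$. For $t\in R$ we obtain $\nu\cdot Gt_e=v\cdot\sum_fA_ft_f=0$. This holds for all $\nu\in\ker B_e^\top$, so $Gt_e\in\operatorname{im}B_e$.

In case (T), write $v(\xi)=Z\xi$. A matrix that maps every $\xi$ to a multiple of $\xi$ is scalar. So (7) gives $A_f^\top Z-\delta_{ef}G^\top(B^+)^\top=-C_{ef}I$ for some numbers $C_{ef}$. Transpose, apply to $t_f$ and sum over $f$. This gives $B^+Gt_e=\sum_fC_{ef}t_f$. Together the two cases prove (4). $\square$

**Lemma B.3.** *Generically, for every solution $g$ near $0$ and every $e$, there is a number $\lambda_e$ such that $G=\lambda_eB_e$ on $T_e$.*

*Proof.* We show that, for generic $A$, equation (4) and the symmetry of all $A_f^\top G$ force $C$ to be diagonal.

As $H_f$ ranges over symmetric matrices, $A_f$ ranges over all matrices for which $S_f=B_f^\top A_f$ is symmetric. For invertible $S_f$, use the rational coordinates $N_f=A_fS_f^{-1}$ and $M_f=S_f^{-1}$. Here $N_f$ is any matrix with $B_f^\top N_f=I$, and $M_f$ is symmetric. The substitution $y_f=S_ft_f$ identifies $R$ with the kernel of $N=[N_1\cdots N_E]$.

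The expression $(A_et'_e)\cdot Gt_e$ is symmetric in $t,t'\in R$. By (4),

$$\sum_{f\ne e}C_{ef}\,\omega_{ef}=0\ \text{ on }\ker N,\qquad \omega_{ef}(y,y')=y'_e\cdot M_fy_f-y_e\cdot M_fy'_f .$$

For fixed $e$, consider the condition that $N$ has rank $n$ and the forms $\omega_{ef}$, $f\ne e$, are independent on $\ker N$. It is Zariski open in $(N,M)$. So it holds generically once we find a single example, in which the $M_f$ may be singular. We do this in the first two cases.

*Case 1: the $B_f$ are not all proportional.* Injective linear maps with parallel values at every vector are proportional. We can therefore choose $z$ such that the vectors $B_fz$ are not all parallel.

We claim that, for generic $N$, no $w\ne0$ satisfies $N_f^\top w\in\mathbb Rz$ for all $f$. If $w\notin\operatorname{im}B_f$, then $N_f^\top w$ takes every value as $N_f$ varies, so the $f$th condition has codimension $m-1$. If $w=B_fu$, then $N_f^\top w=u$, so the condition is impossible unless $w\parallel B_fz$.

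The directions $w$ parallel to no $B_fz$ thus impose codimension at least $E(m-1)>n-1$. Each of the finitely many remaining directions imposes codimension at least $m-1\ge1$. The claim follows by counting dimensions.

The claim says that $N$ has rank $n$ and that the linear forms $\alpha_f=z\cdot y_f$ are independent on $\ker N$. With $M_f=zz^\top$, the forms $\omega_{ef}=\alpha_f\wedge\alpha_e$ are independent.

In the other two cases the $B_f$ are proportional. Rescaling $B_f$ only rescales row $f$ of $C$, so we may take them equal. In coordinates with $B_f=\binom I0$, each $N_f$ has upper block $I$ and an arbitrary lower block. Hence $\ker N$ can be any subspace of $\Sigma=\{y:\sum_fy_f=0\}$ of dimension $\rho=Em-n\ge E+1$.

*Case 2: the $B_f$ are equal and $E\ge3$.* Choose $f_0\ne e$ and independent vectors $z,z'$. The $E+1$ linear forms

$$\alpha_f=z\cdot y_f\ \ (f\ne f_0),\qquad\alpha'=z'\cdot y_e,\qquad\alpha''=z'\cdot y_{f_0}$$

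are independent on $\Sigma$, because at least one environment is omitted for each of $z$ and $z'$. Choose $\ker N$ so that they remain independent on it. Take $M_{f_0}=z'z'^\top$ and $M_f=zz^\top$ otherwise. The forms $\omega_{ef}$ are then $\alpha''\wedge\alpha'$ and the $\alpha_f\wedge\alpha_e$ with $f\ne e,f_0$. They are independent.

*Case 3: $B_1=B_2$ and $E=2$.* Here we use the identity $(A_1t_1)\cdot Gt_2=(A_1t_2)\cdot Gt_1$. By (4), for all $t\in R$,

$$C_{21}\,t_1^\top S_1t_1+(C_{22}-C_{11})\,t_1^\top S_1t_2-C_{12}\,t_2^\top S_1t_2=0 .$$

Independence of these three quadratic forms on $R$ is again a Zariski open condition. For an example, take $S_1=I$, $S_2=\Lambda=\operatorname{diag}(1,\dots,m)$ and $R=\{(-\Lambda u,u):u\in\mathbb R^\rho\times\{0\}\}$. The forms are $u^\top\Lambda^2u$, $-u^\top\Lambda u$ and $u^\top u$. They are independent because $\rho\ge3$. So $C_{12}=C_{21}=0$ generically. $\square$

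**Lemma B.4.** *Generically, for all $e\ne f$ there is $u\in T_f$ such that*

$$(\partial_uA_f)^\top v\notin\mathbb R\,S_fu\qquad\text{for every nonzero }v\in V_e .$$

*Proof.* Fix Hessians satisfying Lemma B.1, and fix a nonzero $u\in T_f$. The covector $(\partial_uA_f)^\top v$ is

$$w\mapsto D^3W_f(B_fu,B_fw,v)$$

plus a term that does not involve $D^3W_f$. For $v\ne0$, it takes every value as $D^3W_f$ varies. Indeed, the transposed map sends $w$ to the product $(B_fu)(B_fw)\,v$ in the symmetric algebra, which has no zero divisors.

Each direction $v$ therefore excludes an affine subspace of third derivatives of codimension $m-1$. These directions form a set of dimension at most $m-3$. So the excluded third derivatives have measure zero. The set of second and third derivatives for which the lemma fails is semialgebraic, and it is null by Fubini's theorem. A jet condition removes it. $\square$

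#### B.2.2. From Subspaces to All Directions

Impose Lemmas B.1–B.4 at each point of a countable dense set $\mathcal D\subset\Omega$. Let $g$ be a solution on $\Omega$, and fix $e$. We show that $G$ is a multiple of $B_e$ everywhere.

Each point of $\mathcal D$ has a neighborhood $O$ on which $A$ has rank $n$ and $T_e\ne0$. There $R$ is a smooth vector bundle. By Lemma B.3 and continuity, the map $t\mapsto Gt_e$ on $R$ equals $\lambda$ times the nonzero map $t\mapsto B_et_e$ throughout $O$. The function $\lambda$ is smooth. Put $F=G-\lambda B_e$, so that $T_e\subset\ker F$.

Suppose that $F$ is not identically zero on $O$. Pass to an open subset on which its rank is constant and positive. Let $X,X'$ be vector fields in $\ker F$. From $Xg=\lambda Xh_e$ and $X'g=\lambda X'h_e$ we obtain

$$F[X,X']=B_e\zeta,\qquad\zeta=(X\lambda)X'-(X'\lambda)X\in\ker F .$$

The matrix $A_e^\top F$ is symmetric, so

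$$\zeta^\top S_e\zeta=(A_e\zeta)\cdot F[X,X']=(A_e[X,X'])\cdot F\zeta=0 .$$

Hence $\zeta=0$, and $\ker F$ is involutive. By Frobenius' theorem, on a smaller open set there is a smooth function $\varphi$ whose gradient is nonzero and orthogonal to $\ker F\supset T_e$.

The tuple $(\delta_{ef}\nabla\varphi)_f$ is orthogonal to $R$. So there is a unique smooth map $\tilde g$ with

$$A_f^\top\tilde g=\delta_{ef}\nabla\varphi\qquad\text{for all }f.$$

It takes nonzero values in $V_e$. It is a solution, because each form $\tilde g\cdot dp_f=\delta_{ef}\,d\varphi$ is closed.

Take a point of $\mathcal D$ in its domain, an index $f\ne e$, and $u\in T_f$ as in Lemma B.4. Lemma B.3, applied to $\tilde g$, gives $D\tilde g\,u=\tilde\lambda B_fu$ for some $\tilde\lambda$. Differentiating $A_f^\top\tilde g=0$ in the direction $u$ yields

$$(\partial_uA_f)^\top\tilde g+\tilde\lambda S_fu=0 .$$

This contradicts Lemma B.4. Hence $F=0$ on $O$. By density, $G$ is a multiple of $B_e$ on all of $\Omega$.

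#### B.2.3. Completion of the Proof

Now let $d\ge m$ be arbitrary. Consider the countably many pairs $(x,\Pi)$, where $x\in\Omega$ is rational and $\Pi$ is a rational $m$-dimensional subspace on which every $B_e(x)$ is injective. By Assumption 2.3, these are dense among all pairs of a point and an $m$-dimensional subspace.

For each pair, choose a small disc about $x$ in $x+\Pi$ on which all $h_e$ are immersions. Impose the conditions of Section B.2.2 on that disc. In total these are countably many jet conditions, and they depend only on the scores.

A solution $g$ on $\Omega$ restricts to a solution on each disc. Hence $Gu\otimes B_eu'=B_eu\otimes Gu'$ at $x$ for all $u,u'\in\Pi$. By density this holds for all $x\in\Omega$ and all $u,u'\in\mathbb R^d$. So $dg=\lambda_e\,dh_e$ for a smooth function $\lambda_e$.

Applying $d$ gives $d\lambda_e\wedge d[h_e]_k=0$ for every $k$. Since $B_e$ has rank at least two, $d\lambda_e=0$. As $\Omega$ is connected,

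$$g=\lambda_eh_e+b_e\qquad\text{with constants }\lambda_e,\ b_e .$$

If $g$ is nonconstant, then $\lambda_e\ne0$. If it also satisfies (3), then $\lambda_eS_e=A_e^\top G$ is positive semidefinite. Since $S_e$ is positive semidefinite and nonzero, $\lambda_e>0$. Thus $g\sim h_e$ for all $e$, and (c) implies (a).

Statement (a) implies (b) by absorbing location and scale into the noise. Statement (b) implies (c) by Lemma 3.1, where $g$ is nonconstant because $p_1$ is. $\square$

### B.3. Proof of Theorem 3.4

Take $x_0=0$ and write $x=(x_1,x')$. Let $A'$ be the $n\times E(m-1)$ matrix with columns $\partial_ip_e$, $i\ge2$.

*The generic condition.* Consider the data with $\tau=0$, at $x=0$. Let $B'$ consist of the last $m-1$ columns of $Dh(0)$. For a nonzero tuple $(t_e)$, the relation $\sum_eH_eB't_e=0$ imposes $n$ independent conditions on the Hessians. The directions of such tuples form a set of dimension $E(m-1)-1<n$. So $A'$ is generically injective. It remains injective for $(x,\tau)$ near $(0,0)$. If $m=1$, the matrix $A'$ is empty and no condition is needed.

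*Common scores for (i).* Let $p_e=P_{\mu_e}(h+\tau k_e)$, which is analytic in $(x,\tau)$. For unknown functions $u=(u_1,\dots,u_E)$, let $\nabla'u$ list their derivatives in $x'$. Consider

$$g=h+A'(A'^\top A')^{-1}\big(\nabla'u-A'^\top h\big),\qquad\partial_1u_e=g\cdot\partial_1p_e.\tag{8}$$

Substituting the first equation into the second gives an analytic first-order system solved for $\partial_1u$. On $x_1=0$ prescribe the values of

$$u_e^0=h\cdot P_{\mu_e}(h)-W_e(h).$$

By the Cauchy–Kovalevskaya theorem, there is a unique analytic solution near $(x,\tau)=(0,0)$. Call the resulting scores $g_\tau$.

At $\tau=0$ we have $du_e^0=h\cdot dp_e$, so $u^0$ solves (8) with $g=h$. Uniqueness gives $g_0=h$. For all small $\tau$, (8) gives $g_\tau\cdot dp_e=du_e$. Hence $p_e\cdot dg_\tau$ is closed.

*Other scores for (ii).* Take $k_e=0$. If $m\ge2$, add $\tau\psi(x')$ to the initial value of $u_1$, where $\psi$ is a polynomial. The system is affine, so $g_\tau=h+\tau\dot g$. On $x_1=0$ we have $\dot g\cdot\partial_ip_1=\partial_i\psi$ for $i\ge2$.

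The germs $ah+b$ form a finite-dimensional space, while the gradients $\nabla'\psi$ do not. So $\psi$ can be chosen to make $\dot g$ not of this form. Then $g_\tau\not\sim h$ for $\tau\ne0$. If $m=1$, every one-form is closed, and any analytic $\dot g$ outside that space will do.

*The explaining laws.* In both cases $g_\tau$ is analytic in $(x,\tau)$, $g_0=h$, and $p_e\cdot dg_\tau$ is closed. Fix $e$ and put

$$\varrho_\tau=p_e-P_{\mu_e}\circ g_\tau .$$

Then $\varrho_0=0$, and $\varrho_\tau\cdot dg_\tau$ is closed. On a small ball write this form as $dw_\tau$, with $w_\tau(0)=0$.

Choose an $n\times(n-m)$ matrix $N$ such that $[Dh(0)\mid N]$ is invertible. For small $\tau$, the map $\Phi_\tau(x,z)=g_\tau(x)+Nz$ is a diffeomorphism from a fixed neighborhood of $(0,0)$ onto its image. Let $\chi$ be a smooth cutoff with compact support in that neighborhood, equal to one near $(0,0)$. Define $\phi_\tau$ by

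$$\phi_\tau(\Phi_\tau(x,z))=\chi(x,z)\big(w_\tau(x)+\varrho_\tau(x)\cdot Nz\big),$$

and extend it by zero. Differentiating in $x$ and $z$ at $z=0$ gives $\nabla\phi_\tau\circ g_\tau=\varrho_\tau$ on a fixed neighborhood $U$ of $0$.

As $\tau\to0$, the functions $\phi_\tau$ tend to zero in $C^{n+1}$, and their supports stay in a fixed compact set. The density of $\mu_e$ is bounded below on that set. For small $\tau$, Lemma A.1 therefore gives a regular law $\mu'_e$ with

$$P_{\mu'_e}\circ g_\tau=P_{\mu_e}\circ g_\tau+\varrho_\tau=p_e\qquad\text{on }U.$$

Doing this for every $e$ gives the required noise-only explanation. $\square$
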